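# The Logarithmic Price of Volatile Caches: Tight Random-Oracle Bounds for the Parallel Persistent Memory Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Parallel Persistent Memory model of Blelloch, Gibbons, Gu, McGuffey and Shun, a processor faults with probability $f$ per block transfer and loses its ephemeral memory of $m=M/B$ blocks. They showed that on one processor such faults cost only a constant factor, provided $q=fm$ is at most a small constant. We determine the cost for parallel programs in the same regime, on a machine that runs in lockstep and is charged for waiting.

Replication simulates any $P$-processor parallel external memory program of $T\ge m\ge\log P$ steps in $O(PT\lceil\log_{1/q}P\rceil)$ expected work. Our main result is that, relative to a random hash function, this is optimal. We give a problem that takes $O(PT)$ work without faults and $\Omega(PT\lceil\log_{1/q}P\rceil)$ work with them, however the algorithm checkpoints, migrates, speculates or encodes its data. The lower bound assumes $O(M)$ ephemeral memory per processor and polynomially many processors and hash calls. It also assumes that $m$ and the number of bits in a block are at least logarithmic in these quantities.

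Under the same assumptions, and for sufficiently long programs, we prove two refinements. On a bounded-degree communication network of uniform growth, the optimal overhead is $\Theta(\lceil\log_{1/q}V\rceil)$, where $V$ is the largest size of a ball of radius $m$. If the network also has logarithmic diameter, we determine the tradeoff between slowdown and extra processors, up to constant factors in the slowdown and in $q$.

## 1 Introduction

This paper asks what it costs to make a parallel program survive the loss of its caches. We work in the *Parallel Persistent Memory (Parallel-PM) model* of Blelloch, Gibbons, Gu, McGuffey and Shun [4]. Each processor has an ephemeral memory of $M$ words and pays for transferring blocks of $B$ words to and from a shared persistent memory. With probability $f$ per transfer it faults, loses its ephemeral memory, and restarts. We write $m=M/B$ and $q=fm$, so $q$ is the expected number of faults while refilling one ephemeral memory. As in [4], $q$ is at most a small constant.

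For one processor, [4] settles the question: every external memory program can be simulated with constant expected overhead. For many processors, it gives a work-efficient scheduler for fork-join programs without races or write-after-read conflicts. Those programs are divided into capsules and carry nothing in ephemeral memory from one capsule to the next. Many parallel programs behave differently. In an iterative solver, for example, each processor keeps a large working set in its cache while exchanging short messages with the others.

One might expect the sequential theorem to extend to such programs, that is, to the whole parallel external memory (PEM) model [1]. Faults are detectable, persistent memory is perfect, and a processor spends only an $O(q)$ fraction of its time recovering. We show that it does not extend. Relative to a random hash function, and under the size assumptions stated at the end of this section, the worst-case work overhead for $P$-processor PEM programs is

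$$\Theta\left(\left\lceil\log_{1/q}P\right\rceil\right).$$

A similar logarithm appears in the scheduling bound of [4], where it multiplies only the depth. Here it multiplies the work.

The reason is that recovery takes $\Omega(m)$ steps. During that time the neighbors of the recovering processor stall, then their neighbors, and so on. Let $V(m)$ be the largest number of processors within distance $m$ of one processor in the program's communication network. For every bounded-degree network of uniform growth, we show that the optimal overhead for long programs is

$$\Theta\left(\left\lceil\log_{1/q}V(m)\right\rceil\right).$$

Thus a binary tree already pays the full price, and even a long ring pays $\Theta(\lceil\log_{1/q}m\rceil)$.

We also determine what happens when there are too few processors to pay this price. Consider a uniform network of logarithmic diameter, simulated by $rP$ processors with ephemeral memory $3M/2$, for an integer $r\geq 1$. The optimal worst-case slowdown for long programs is

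$$\Theta\left(1+\min\left\{\frac{m}{r\ln(1/q)},\ \exp\big(P\cdot\Theta(q)^r\big)\right\}\right).$$

The two terms are achieved by combining replication with message logging and with coordinated checkpointing, respectively. For constant $q$ and $r$ and for $P\ge m$, the slowdown is $\Theta(m)$. This is as bad as reloading every cache after every message.

The simulations use known techniques, and the contribution is the lower bounds. These rest on two arguments. The first assigns to every possible content of an ephemeral memory, however encoded, a constant number of tasks that it can serve quickly over the next $\Theta(m)$ steps. The second is an inequality that charges the logarithm of the volume of each unstalled region to the number of copies kept.

**Related Work.** Ben-David, Blelloch, Friedman and Wei [2] make any concurrent program persistent with constant computation and recovery delay. Their measure counts local instructions as well as shared ones, so it does not ask that computation in the cache stay free of transfers. Our bounds concern the transfer cost of [4].

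Checkpointing and message logging are surveyed in [8]. Replication for large machines was advocated by Ferreira et al. [9] and analyzed further in [3, 5]. These works analyze particular protocols, and we know of no earlier lower bound on this overhead that covers all protocols. Chang and Nelson [6] studied how random delays accumulate under local synchronization. Simulations under adversarial crashes appear in [10, 12]. Logarithmic redundancy is also known to be necessary for noisy circuits [11], where errors are undetectable and there is no reliable storage.

Our hard problem builds on Chung, Ho and Sun [7]. Their *Line* function is a hash chain through a table, and they prove that machines too small to store the table evaluate it slowly. We couple $P$ such chains through a network. Lemmas 4.1–4.3 adapt their ordering and compression arguments, including their idea of rerunning a machine on rerouted oracles. Their model has no faults. In ours every processor is large enough to store a table, and the question is how many processors must do so.

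**Scope.** Costs are measured under a lockstep schedule in which a waiting processor pays for polling. Only soft faults are considered. The lower bounds are in the random oracle model, so they apply to every simulation that still works when a hash instruction is added to the machine. We do not prove them for an oracle-free problem.

The lower bounds also assume $m\ge\log N$ and blocks of at least $C\log N$ bits. Here $C$ is a constant, and $N$ bounds the size of the computation, the number of processors and the hash calls per step. Ephemeral memories have size $O(M)$, except in Section 5.4, which removes this restriction for a range of fault rates.

## 2 The Model

**The Machine.** A block has $b$ bits. In each *step*, every running processor performs a free *local phase* and then one block transfer or compare-and-swap. It then faults with probability $f$, independently of everything else. A fault resets the registers and ephemeral memory to a fixed *blank* state, which is also their initial state. A processor runs until it halts permanently.

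This is one of the schedules and fault patterns allowed in [4], so our lower bounds apply there. Our upper bounds need only that faults are independent and have probability at most $f$. They tolerate a restart cost of $O(1)$ transfers.

The *time* of a run is the number of steps until persistent memory shows that the output is complete. Its *work* is the number of steps summed over processors. Persistent memory is unbounded and is initially zero outside the input. Counters fit in a word.

We assume $0<q\le q_0$ for a sufficiently small constant $q_0$, and write

$$\lambda=\ln(1/q)\ge1.$$

**Source Programs.** We call the $P\ge2$ processors of a fault-free program its *lanes*. A lane has a state of $m+O(1)$ blocks and a deterministic transition function defined on all states. In a *PEM program*, the lanes run synchronously and access arbitrary shared blocks, with concurrent reads and exclusive writes.

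A *network program* is a special case. Its lanes are the vertices of a connected graph $G$ of maximum degree $\Delta=O(1)$. In each of $T$ *rounds*, a lane reads the last block posted by each neighbor, updates its state, and posts one block. The blocks read in the first round are fixed constants. A network program takes $O(T+m)$ PEM steps, including loading its input.

**Networks.** Let $d(u,v)$ be distance in $G$, let $\Gamma(v,R)=\{u:d(u,v)\le R\}$, and let $V(R)=\max_v|\Gamma(v,R)|$. We have $V(R)\le(\Delta+1)^R$ and $V(R+R')\le V(R)V(R')$. The second inequality gives

$$\ln V(R)\ \ge\ \frac{R}{2R'}\ln V(R')\qquad(1\le R\le R').\tag{1}$$

A network is *uniform* if $\ln|\Gamma(v,R)|\ge\gamma\ln V(R)$ for all $v$ and $R$, where $\gamma>0$ is a constant. Examples are vertex-transitive graphs, meshes of fixed dimension, expanders and balanced binary trees. Constants may depend on $\Delta$ and $\gamma$.

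## 3 Robustness by Replication

This section gives two simulations. Each assigns $r$ processors, called *replicas*, to every lane, and uses $M+O(B)$ ephemeral memory per processor. Neither ever produces a wrong output. The first uses coordinated checkpoints.

**Theorem 3.1.** *Suppose that $m\ge\log P$ and that processors can read a common step counter. Any PEM program of $T$ steps can be simulated on $rP$ processors in expected time $O\big((T+m)\exp(P(Cq)^r)\big)$, for a constant $C$. In particular, $r=\lceil2\log_{1/q}P\rceil$ gives expected time $O(T+m)$.*

*Proof.* Divide time into slots $1,2,\ldots$ of $L=O(m)$ steps. Each slot attempts $m$ source steps and has a persistent *commit* flag. Slot $0$ counts as committed. A processor that faults sits out the rest of its slot.

Every block of the source memory and of the lane states has two copies. Each copy is tagged with a slot number, initially $0$. The *stable* copy is the one with the largest committed tag. Ties go to the first copy, which initially contains the input.

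In slot $s$, a simulated read returns the copy tagged $s$ if there is one, and otherwise the stable copy. A simulated write tags the non-stable copy with $s$ and then writes to it. Invalid addresses are ignored. Each simulated operation is padded to the same constant number of steps, and within a source step reads precede writes.

In a slot, the replicas load their lane's state, simulate $m$ source steps, and save the state. They then traverse a balanced binary tree on the lanes, one level at a time from the leaves. A replica of $v$ writes $s$ to $v$'s cell if the cells of $v$'s children contain $s$. Finally, a replica of the root sets the commit flag if the root's cell contains $s$. The traversal takes $O(\log P)=O(m)$ steps.

A slot that does not commit changes no stable copy. If a slot commits, then every lane had a replica that saved its state without faulting. By induction on the steps, all participating replicas of a lane performed identical operations at identical times. The new stable copies therefore describe the source exactly $m$ steps later.

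A slot commits whenever every lane has a replica that does not fault in it. Since $fL\le1/2$, this has probability at least

$$(1-(fL)^r)^P\ge\exp(-2P(fL)^r).$$

We need $\lceil T/m\rceil$ commits, which gives the first bound. For the second, $Cq\le\sqrt q$ implies $P(Cq)^r\le1$. ∎

The second simulation logs messages and recovers locally. It needs no step counter.

**Theorem 3.2.** *Let $1\le R\le m$ and $r\ge4\ln(4V(R))/\lambda$. Any network program of $T$ rounds can be simulated on $rP$ processors in expected time $O(m(T/R+\log P))$.*

*Proof.* Let $I=\lceil T/R\rceil$. Every replica of lane $v$ runs the following loop and returns to its top after a fault. Checkpoint $0$ is the input, and the flags for round $0$ count as set. As in [4], a CAM is a compare-and-swap whose result is ignored.

```
loop:
  j = cur[v];  if j == I: halt
  load checkpoint[v][j]
  for t = jR, ..., min((j+1)R, T) - 1:
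    for each neighbor u of v:
      poll until flag[u][t] is set;  read msg[u][t]
    execute round t of lane v
    write msg[v][t+1];  set flag[v][t+1]
  write checkpoint[v][j+1]
  CAM(cur[v], j, j+1)
```

Call one iteration *pass $j$*. A message or checkpoint is read only after some replica has written all of it. By induction on the history, every value written is the fault-free value. This holds under any asynchronous schedule.

Let $K=O(m)$ bound the cost of a restart plus a pass in which no poll fails. Divide time into slots of $2K$ steps. A lane is *bad* in a slot if all its replicas fault in that slot. This has probability at most

$$(2Kf)^r\le q^{r/2}\le(4V(R))^{-2},$$

and events in different slots are independent.

Suppose that $j<I$, that every $u\in\Gamma(v,R)$ has $\mathtt{cur}[u]\ge j$ at the start of a slot, and that none of these lanes is bad in the slot. We claim that $\mathtt{cur}[v]>j$ at its end.

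Choose a fault-free replica of each such $u$. If it is in a pass before $j$, all the flags it needs are already set. So after $K$ steps it is in pass $j$ or about to begin it, unless $\mathtt{cur}[u]>j$. In the latter case all messages of $u$ for pass $j$ are already posted.

Compare these replicas with a timetable that begins pass $j$ after $K$ steps and never waits. By induction on $i$, each lane in $\Gamma(v,R-i)$ has posted message $jR+i$ on time, and its chosen replica is on time unless the lane has completed the pass. The induction step holds because the neighbors of $\Gamma(v,R-i-1)$ lie in $\Gamma(v,R-i)$. The timetable ends within the slot, which proves the claim.

Now suppose that some lane is unfinished after $S\ge2I$ slots. Trace backward through the slots, maintaining a pair $(v,j)$ with $\mathtt{cur}[v]<j$ and starting from $j=I$. By the claim, in each slot one of two things happens.

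- Some $u\in\Gamma(v,R)$ had $\mathtt{cur}[u]<j-1$ at the start of the slot. We move to $(u,j-1)$.
- Some lane in $\Gamma(v,R)$ was bad in the slot. We record it and stay at $(v,j)$.

There are fewer than $I$ moves, so the trace records at least $S/2$ bad events in distinct slots. There are at most $P(2V(R))^S$ traces. The probability that one occurs is at most $P(2V(R))^S(4V(R))^{-S}=P2^{-S}$. The expected number of slots is therefore $O(I+\log P)$. ∎

## 4 A Hard Program

### 4.1 The Table Walk

Fix a network $G$, a number of rounds $T$, and a number $g$ of probes per round. Lane $v$ receives a table $X_v[1..m]$ of independent uniformly random blocks.

A *token* $y$ consists of a key of $\lceil5\log N\rceil$ bits and an index $\operatorname{idx}(y)\in[m]$, where $N$ is specified below. Let $h$ be a uniformly random function from tuples of the following form to tokens. Starting from fixed tokens $y_{v,0}$, define, for $0\le i<gT$,

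$$z_{v,i}=\Big(v,\ i,\ y_{v,i},\ X_v[\operatorname{idx}(y_{v,i})],\ \big(y_{u,\,g\lfloor i/g\rfloor}\big)_{u\text{ adjacent to }v}\Big),\qquad y_{v,i+1}=h(z_{v,i}).$$

The *table walk* problem is to output $y_{v,gT}$ for every $v$. We call $z_{v,i}$ the *point* of lane $v$ at *position* $i$. It belongs to round $\lfloor i/g\rfloor$.

This is a network program: a lane keeps its table in its cache, makes $g$ probes per round, and posts its current token. The hash is applied to $O(1)$ blocks at a time, so an algorithm is free to divide one lane among many processors.

**Standing Assumptions.** The following hold throughout Sections 4 and 5.

- The algorithm has $Q$ processors and is correct with probability at least $1/2$ over the tables, $h$, its coins and the faults.
- Between steps, a processor retains at most $(k+\frac12)mb$ bits. Here $k\ge1$ is any fixed integer, and constants may depend on it.
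- $N$ is an upper bound on $Q$, on $PTmg$, and on the number of calls to $h$ in one local phase.
- $m\ge\log N$, $b\ge C_0\log N$, $g\ge C_0\log N$ and $P\ge C_0$, for a sufficiently large constant $C_0$.

We grant the algorithm some extra power. A local phase has unlimited scratch space, so we may assume that it repeats no call. Its rule may depend on the processor, the step number and all coins.

Each transfer returns a $b$-bit *reply*. The reply may be any function of the tables, of past faults, and of everything computed so far by all processors. This covers compare-and-swap, liveness oracles and a free central scheduler. The output may be any function of the same information. We extend the local rules to all memory contents and replies, within the same bounds on calls and memory.

### 4.2 Holding a Lane

Set

$$\delta=\frac1{8(k+1)},\qquad \ell=k\left\lfloor\frac{\delta m}{4k}\right\rfloor=\Theta(m),\qquad J=\left\lceil\frac{32\ln N}{\delta}\right\rceil.$$

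Then $J=O(m)$ and $g>2J$. We examine only the first $N$ steps of a run.

An encoded table may become useful only after a few more blocks are read. We therefore define what a processor knows by what it could produce with a little help.

A *patch* is a list of at most $2J$ pairs, each consisting of a call number and a token. Running a local phase with a patch means answering the listed calls with the listed tokens, and all other calls with $h$. A *hint* consists of $d<2\ell$ replies and at most $1+2m/(\delta J)$ patches. A hint can be encoded in $2\ell b+O(m\log N)\le\delta mb$ bits.

Let $\sigma$ be a possible memory of processor $j$ at the start of step $s$. Given a hint, run $j$ from $\sigma$ for $d$ steps without faults, using the given replies. Then run the next local phase once for each patch, each time from the same memory. The *yield* of the hint is the set of blocks appearing in the table-entry field of the calls in these last phases. It has size at most $mN\le N^2$.

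We say that $\sigma$ *holds* lane $v$ if the yield of some hint contains at least $(1-\delta)m$ of the $m$ entries of $X_v$. This does not depend on future faults or on the replies actually received.

The *predecessors* of $z_{v,i}$ are $z_{v,i-1}$, if $i\geq1$, and $z_{u,g\lfloor i/g\rfloor-1}$ for each neighbor $u$, if $i\ge g$. A point is *new* in a step if nobody called it in an earlier step. The next three lemmas are proved in Appendix A.

**Lemma 4.1 (Order).** *With probability $1-O(1/N)$, whenever a processor calls a point, each predecessor was called either in an earlier step or earlier in the same step by the same processor. Moreover, a correct output is produced only after every $z_{v,gT-1}$ has been called.*

**Lemma 4.2 (Capacity).** *With probability $1-O(1/N)$ over the tables, the following hold for every processor, step and possible memory $\sigma$.*

*(a) $\sigma$ holds at most $k$ lanes.*

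*(b) If $\sigma$ is blank, it holds no lane.*

*(c) The calls in the local phase from $\sigma$ contain entries of fewer than $(k+1)m$ tables.*

**Lemma 4.3 (Speed).** *With probability $1-O(1/N)$, the following holds for all $j$, $s$ and $v$. Suppose processor $j$ calls more than $2J$ consecutive new points of lane $v$ in step $s$. If $s-2\ell<s_0\le s$ and $j$ does not fault in steps $s_0,\ldots,s-1$, then $j$ holds $v$ at the start of step $s_0$.*

A run is *normal* if all three conclusions hold. In a normal run, the points of lane $v$ called so far form an initial segment. Let $n_v$ be its length.

**Lemma 4.4.** *In a normal run:*

*(a) $|n_u-n_v|\le g\,d(u,v)$ after every step.*

*(b) If $n_v$ grows in a step, a single processor calls all the points by which it grows.*

*(c) $n_v$ grows by at most $(2k+1)g$ in a step.*

*Proof.* If $z_{v,i}$ has been called, then each neighbor $u$ has $n_u\ge g\lfloor i/g\rfloor\ge i+1-g$. This gives (a). For (b), apply Lemma 4.1 repeatedly to a processor that calls the last point.

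For (c), take the counts before the step, and suppose that $j$ calls $z_{v,i}$ with $i\ge n_v+(2k+1)g$. Let $u$ be at distance $d\le k$ from $v$. Following predecessors along a shortest path reaches a point of $u$ at position at least

$$i-dg\ \ge\ n_u+(2k+1-2d)g\ \ge\ n_u+g.$$

All points on this path are new, so $j$ calls them itself. Hence $j$ calls more than $2J$ consecutive new points in every lane of $\Gamma(v,k)$. By Lemma 4.3 with $s_0=s$, it holds all these lanes. There are at least $k+1$ of them, contradicting Lemma 4.2(a). ∎

## 5 Lower Bounds

If a run lasts more than $N$ steps with probability at least $1/8$, its expected time and work are at least $PTmg/8$. This implies every lower bound in this section. We may therefore assume that, with probability at least $1/4$, the run is normal and ends within $N$ steps with $n_v=gT$ for all $v$. Call such a run *successful*.

### 5.1 Cold Lanes

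Fix the tables, $h$ and the coins so that Lemma 4.2 holds. Only the faults remain random. Divide time into *periods* $0,1,2,\ldots$ of $\ell$ steps.

Consider a period $e\ge2$. Let $Q_e$ be the number of processors running at the start of period $e-1$. Those that hold $v$ at that moment are its *holders*, and $r_v$ is their number. Thus $\sum_vr_v\le kQ_e$. For $e\le1$, set $Q_e=0$ and all $r_v=0$. Each processor counted by $Q_e$ ran throughout period $e-2$, so

$$\ell\sum_eQ_e\le\text{work}.\tag{2}$$

Split period $e-1$ into $k$ equal parts. For each processor, assign a different part to each lane that it holds. Lane $v$ is *cold* in period $e$ if every holder faults in the part assigned to $v$. Otherwise it is *warm*. A lane without holders is cold.

Different lanes depend on disjoint sets of fault events. Given the history up to the start of period $e-1$, the lanes are therefore cold independently, with probabilities

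$$p_v=p^{r_v},\qquad p=1-(1-f)^{\ell/k}\ge cq,$$

for a constant $c\in(0,1)$.

Let $D_u$ be the distance from $u$ to the nearest cold lane, or $\infty$ if there is none. Let the *advance* $a_u$ be the increase of $n_u/g$ during period $e$.

**Lemma 5.1.** *In a normal run, a cold lane gains at most $2J$ positions in each step of the period. Consequently, every lane $u$ satisfies*

$$a_u\le\min\{m,\ 2D_u+2J\ell/g\}.$$

*Proof.* Suppose that lane $v$ gains more than $2J$ positions in a step. By Lemma 4.4(b), one processor $j$ calls all these points.

If $j$ was blank fewer than $2\ell$ steps earlier, Lemma 4.3 contradicts Lemma 4.2(b). So $e\ge2$, and $j$ has not faulted since the start of period $e-1$. Lemma 4.3 then shows that $j$ is a holder of $v$, so $v$ is warm.

For the second statement, apply Lemma 4.4(a) to $u$ and its nearest cold lane at both ends of the period. Lemma 4.4(c) gives $a_u\le(2k+1)\ell\le m$. ∎

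An algorithm may distribute holders unevenly, for instance by protecting one region at a time. The next lemma handles all distributions. Define

$$A_u=\{w:2d(u,w)<D_u\}.$$

**Lemma 5.2.** *Given the history up to the start of period $e-1$,*

$$\mathbb E\sum_{u\text{ warm}}\big(\lambda+\ln|A_u|\big)=O(\lambda Q_e).$$

*Proof.* Let $H$ be the set of lanes with a holder. Every warm lane is in $H$, and $|H|\le kQ_e$. This bounds the contribution of the terms $\lambda$. Since $\ln x\le x$, each warm lane satisfies

$$\ln|A_u|\le\ln(1/p_u)+p_u|A_u|.$$

The first terms on the right sum to at most $kQ_e\ln(1/p)=O(\lambda Q_e)$.

For the second terms, $w\in A_u$ implies $D_w>d(u,w)$ by the triangle inequality. In particular, $w\in H$. Exchanging the order of summation gives

$$\sum_up_u|A_u|\ \le\ \sum_{w\in H}\ \sum_{u:\,d(u,w)<D_w}p_u.$$

Fix $w$, and list the lanes as $u_1,u_2,\ldots$ in order of distance from $w$. Lane $u_i$ appears in the inner sum only if $u_1,\ldots,u_{i-1}$ are warm. The expected inner sum is therefore at most

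$$\sum_ip_{u_i}\prod_{i'<i}(1-p_{u_{i'}})\le1.$$

So the second terms contribute at most $|H|$ in expectation. ∎

### 5.2 Work Bounds

For an arbitrary network, give lane $v$ the weight

$$\omega_v=\min_{0\le R\le m}\ \frac m{R+1}\left(1+\frac{\ln|\Gamma(v,R)|}{\lambda}\right).$$

Taking $R=0$ shows that $\omega_v\le m$.

**Theorem 5.3.** *Under the standing assumptions, if $g\ge m^2\log N$, every algorithm for the table walk on $G$ has expected work $\Omega(T\sum_v\omega_v)$.*

*Proof.* Let $\Phi=\sum_v\omega_vn_v/g$. It starts at $0$ and reaches $T\sum_v\omega_v$ in a successful run. We bound its growth in a normal run.

Let $u$ be warm, and take $R=\min\{m,\lceil D_u/2\rceil-1\}$. Then $\Gamma(u,R)\subseteq A_u$. Since $2J\ell/g\le1$, Lemma 5.1 gives $a_u\le5(R+1)$. Therefore

$$\omega_ua_u\le5m\left(1+\frac{\ln|A_u|}{\lambda}\right).$$

The right side is defined and nonnegative whether or not the run is normal. By Lemma 5.2, its sum over warm lanes has conditional expectation $O(mQ_e)$. By (2), the expected sum over all periods is $O(\mathbb E[\text{work}])$.

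Next consider cold lanes. In one step, a processor calls points of fewer than $(k+1)m$ lanes, by Lemma 4.2(c). Each cold lane gains at most $2J$ positions and has weight at most $m$. Cold lanes thus add at most $2(k+1)m^2J/g=O(1)$ to $\Phi$ per unit of work.

Averaging over the tables, $h$ and the coins gives $\frac14T\sum_v\omega_v=O(\mathbb E[\text{work}])$. ∎

Combining this with Section 3 gives the main result.

**Theorem 5.4.** *The following hold, with the lower bounds under the standing assumptions and for $g\ge m^2\log N$.*

*(a) Let $G$ be uniform and $T\ge m\log P$. Every network program of $T$ rounds on $G$ can be simulated in expected time $O(T)$ and expected work $O(PT\lceil\log_{1/q}V(m)\rceil)$. The table walk on $G$ requires expected work $\Omega(PT\lceil\log_{1/q}V(m)\rceil)$.*

*(b) Let $T\ge m\ge\log P$. Given a common step counter, every PEM program of $O(T)$ steps can be simulated in expected time $O(T)$ and expected work $O(PT\lceil\log_{1/q}P\rceil)$. The table walk on a balanced binary tree is such a program, and it requires expected work $\Omega(PT\lceil\log_{1/q}P\rceil)$.*

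*Proof.* The upper bounds follow from Theorem 3.2 with $R=m$ and from Theorem 3.1.

For the lower bound in (a), we show that $\omega_v=\Omega(1+\ln V(m)/\lambda)$. The choice $R=0$ has value $m$, and $\ln V(m)\le m\ln(\Delta+1)$. For $R\ge1$ we have $m/(R+1)\ge1/2$, while uniformity and (1) give

$$\frac m{R+1}\ln|\Gamma(v,R)|\ge\frac\gamma4\ln V(m).$$

Now apply Theorem 5.3.

For (b), the tree has diameter at most $2\log P\le2m$, so (1) gives $\ln V(m)=\Omega(\ln P)$. The same estimate of $\omega_v$ applies. ∎

### 5.3 Time Bounds

We now fix the number of processors and bound the time.

**Theorem 5.5.** *Let $G$ be uniform with diameter $O(\log P)$, let $T\ge m$, and let $Q=rP$ for any $r>0$. Under the standing assumptions, every algorithm for the table walk has expected time $\Omega(T(1+\mu))$, where*

$$\mu=\min\left\{\frac g{\log N},\ \frac m{r\lambda},\ \exp\big(P(cq)^{kr}\big)\right\}.$$

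*Proof.* Lemma 4.4(c) gives expected time $\Omega(T)$, which is also $\Omega(\ell)$.

Consider one period. If some lane is cold, then every $D_u$ is at most the diameter. For warm $u$, the set $A_u$ is a ball of radius $\lceil D_u/2\rceil-1$. Uniformity and (1), with $R'$ equal to the diameter, give $D_u=O(1+\ln|A_u|)$.

By convexity and $\sum_vr_v\le krP$, the probability that no lane is cold is at most

$$\exp\Big(-\sum_vp^{r_v}\Big)\le\exp(-Pp^{kr}).$$

Lemmas 5.1 and 5.2 now bound $\sum_ua_u$, in a normal run, by a quantity whose conditional expectation is

$$O\left(\lambda rP+\frac{Pm\log N}{g}+Pm\exp(-Pp^{kr})\right)=O(Pm/\mu).$$

Period $e$ can contribute only if $e\le1$ or the run is still going at the start of period $e-1$. This is determined before the faults that define the cold lanes. There are at most $\text{time}/\ell+2$ such periods. A successful run has total advance $PT$, so

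$$PT/4\le O(Pm/\mu)\cdot\big(\mathbb E[\text{time}]/\ell+2\big)=O(P/\mu)\cdot\mathbb E[\text{time}].\qquad∎$$

**Corollary 5.6.** *Let $G$ be uniform with diameter $O(\log P)$, let $T\ge m\log P$, and let $r\ge1$ be an integer. Consider $rP$ processors with ephemeral memory $3M/2$ and a common step counter. Define*

$$S(x)=1+\min\left\{\frac m{r\lambda},\ \exp\big(P(xq)^r\big)\right\}.$$

*Under the standing assumptions, every network program of $T$ rounds on $G$ can be simulated in expected time $O(T\,S(C))$. The table walk with $g\ge m\log N$ requires expected time $\Omega(T\,S(c))$. Here $c$ and $C$ are positive constants.*

*Proof.* The lower bound is Theorem 5.5 with $k=1$. For the upper bound, use the better of Theorems 3.1 and 3.2. In the latter, take $R=\min\{m,\lfloor r\lambda/(4\ln(4\Delta+4))\rfloor\}$, which is at least $1$ because $q\le q_0$. ∎

The hard program of Theorem 5.4 does much local computation per transfer. If we measure the processor-time product and the machine has at least $P$ processors, polylogarithmically many probes per round are enough.

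**Corollary 5.7.** *Under the standing assumptions, consider the table walk on a balanced binary tree with $T\ge m$ and $g=\lceil\log^2N\rceil$. Every algorithm with $Q\ge P$ processors satisfies $Q\cdot\mathbb E[\text{time}]=\Omega(PT\lceil\log_{1/q}P\rceil)$.*

*Proof.* We have $r=Q/P\ge1$. If $r\ge\ln P/(2k\ln(1/(cq)))$, the time bound $\Omega(T)$ suffices. Otherwise $P(cq)^{kr}\ge\sqrt P$, and so $r\mu\ge\min\{\log N,\ m/\lambda,\ e^{\sqrt P}\}\ge\ln P/\lambda$. ∎

### 5.4 Larger Ephemeral Memories

A processor can hold only what it has read since its last fault. When faults are not too rare, this can replace the bound on its memory.

**Theorem 5.8.** *Consider the table walk on a balanced binary tree with $T=m$ and $g\ge P^2\log N$. Suppose that $q\ge P^{-1/2}$ and $qm\ge\ln^3P$. Under the standing assumptions, but with no bound on ephemeral memory, every algorithm has expected work $\Omega(PT\log_{1/q}P)$.*

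*Proof.* Use the definitions with $k=1$, so a lane is cold when all its holders fault in the preceding period. Stop the run before its work exceeds

$$Z=\varepsilon Pm\ln P/\lambda,$$

where $\varepsilon$ is a small constant. It suffices to show that the stopped run produces the correct output with probability $o(1)$ as $P$ grows.

The *age* of a processor is the number of steps since its last fault, or since the start if it has had none. Its memory is determined by its identity, the step, its age, $h$, and the replies received during that age.

Fix $h$. There are at most $N^3\,2^{imb/2}$ possibilities with age at most $im/2$. Inequality (3) in Appendix A, with $\delta=1/16$, says that each holds $i$ lanes with probability at most $2^{-7imb/8+O(im\log N)}$. Sum over $i\ge1$. With probability $1-O(1/N)$, every processor of age $t$ holds at most $2t/m$ lanes.

In particular, a blank memory holds nothing. Lemmas 4.1, 4.3 and 4.4(a,b) do not use the memory bound. Hence the inequality $a_u\le2D_u+2J\ell/g$ of Lemma 5.1 still holds with probability $1-O(1/N)$.

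Next we bound the ages. There are at most $Z/\ell=O(P\ln P)$ pairs consisting of a processor and a period that it completes. Each is followed by $\lceil4\ln P/(f\ell)\rceil$ fault-free periods of that processor with conditional probability at most $P^{-4}$. So with probability $1-o(1)$ all ages are $O(m\ln P/q)$, and no processor holds more than $\kappa=O(\ln P/q)$ lanes.

At any moment the ages sum to at most $Z$, so $\sum_vr_v\le2Z/m$. At least half the lanes therefore have at most $\bar r=4\varepsilon\ln P/\lambda$ holders. Among these we can greedily choose

$$\frac{P}{2(1+\kappa\bar r)}=\Omega\big(\sqrt P/\ln^2P\big)$$

lanes with disjoint sets of holders. They are cold independently, each with probability at least $p^{\bar r}\ge P^{-1/8}$ if $\varepsilon$ is small. There are $O(P\ln P)$ periods, so with probability $1-o(1)$ every period has a cold lane.

In that case $D_u=O(\ln P)$ for the at most $\kappa Q_e$ lanes with holders, and $D_u=0$ for the others. By (2), the total advance is at most

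$$O\left(\frac{\kappa Z\ln P}{\ell}\right)+\frac{2PJ(Z+\ell)}g=O\left(\frac{\varepsilon P\ln^3P}{q}+m\ln P\right).$$

For small $\varepsilon$ and large $P$, this is less than $Pm=PT$. By Lemma 4.1, the correct output has not been produced. ∎

## 6 Conclusion

Relative to a random oracle, and under the lockstep cost measure and size assumptions above, the constant-overhead simulation of external memory in [4] has no general parallel counterpart. For uniform networks, the optimal overhead is determined by the number of processors that one recovery can delay. Replication with standard checkpointing attains it, and coding, migration and speculation cannot improve the worst case by more than a constant factor.

Three questions remain open. The first is to prove a superconstant lower bound without an oracle. The second is to find the optimal overhead for non-uniform networks, where Theorem 5.3 applies but need not be tight. The third is to determine how much very large ephemeral memories help when faults are rarer than Theorem 5.8 requires.

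## Appendix A: Proofs of the Random Oracle Lemmas

The coins are fixed throughout. We begin with the order of the calls.

*Proof of Lemma 4.1.* Fix the tables and the faults. Consider one of the at most $N^3$ calls, identified by its processor, step and call number. Condition on the answers to all calls in earlier steps and to this processor's earlier calls in the current step. These determine the call, including its lane and position. On all other arguments, $h$ remains uniform.

Let $(u,i')$ be the lane and position of a predecessor. Condition further on $h$ at all arguments with position less than $i'$. This determines $z_{u,i'}$. If that point is not among the conditioned calls, its value $y_{u,i'+1}$ is uniform. The present call then has this token in the required field with probability at most $N^{-5}$. A union bound over calls and their at most $\Delta+1$ predecessors proves the first statement.

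The output is determined by the answers to all calls. By the same argument, the probability that it gives $y_{v,gT}$ correctly without $z_{v,gT-1}$ having been called is at most $N^{-5}$. Sum over $v$. ∎

The capacity bound is a count over all possible memories. For this reason it is unaffected by how a memory was produced or encoded.

*Proof of Lemma 4.2.* Fix $h$, a processor, a step and a memory $\sigma$. The yield of a fixed hint is a set of at most $N^2$ blocks that does not depend on the tables. It contains at least $(1-\delta)m$ entries of a given table with probability at most

$$2^m\big(N^22^{-b}\big)^{(1-\delta)m}.$$

There are at most $P\,2^{\delta mb}$ choices of a lane and a hint, and distinct tables are independent. Hence, for every $i\ge1$,

$$\Pr[\sigma\text{ holds at least }i\text{ lanes}]\le\Big(2^{-(1-2\delta)mb+O(m\log N)}\Big)^i.\tag{3}$$

This inequality does not use the size of $\sigma$.

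For (a), take $i=k+1$ and sum over the at most $N^2\,2^{(k+1/2)mb}$ choices of processor, step and memory. Since $2\delta(k+1)=1/4$, the total is $2^{-mb/4+O(m\log N)}$. This is at most $1/N$, because $b\ge C_0\log N$.

For (b), take $i=1$ and sum only over processors and steps.

For (c), the local phase from $\sigma$ uses a fixed set of at most $N$ blocks as table entries. The probability that this set meets $(k+1)m$ tables is at most

$$\big(PmN2^{-b}\big)^{(k+1)m}=2^{-(k+1)mb+O(m\log N)}.$$

The union bound used for (a) completes the proof. ∎

It remains to show that only a processor holding a lane can advance it quickly. Following [7], we rerun the processor on oracles in which the lane takes a different route through its table.

*Proof of Lemma 4.3.* Fix the tables and the faults. Since $g>2J$, any $2J+1$ consecutive positions include $J+1$ consecutive positions in one round. Fix $j,s,v,i$ such that positions $i,\ldots,i+J$ lie in one round. Let $E$ be the event that $z_{v,i},\ldots,z_{v,i+J}$ are new in step $s$ and that $j$ calls all of them in that step.

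There are at most $N^3$ choices of $(j,s,v,i)$. It therefore suffices to bound by $N^{-4}$ the probability that $E$ occurs and the conclusion fails.

For an oracle $h_0$ and a sequence of tokens $\mathbf w=(w_1,\ldots,w_J)$, define $h_{\mathbf w}$ as follows. Change the value at $z_{v,i}$ to $w_1$. Then change the value at the resulting point $z_{v,i+1}$ to $w_2$, and continue until $J$ values have been set. The neighbors' tokens in these points depend only on positions below $i$, so they are unaffected.

If $h_0$ and $\mathbf w$ are uniform and independent, then $h_{\mathbf w}$ is uniform. Indeed, each changed argument is determined by values at smaller positions and receives a fresh uniform value. We may thus generate the true oracle as $h=h_{\mathbf w^*}$ for a uniform $\mathbf w^*$.

Fix $h_0$, and let $Y$ be the set of sequences $\mathbf w$ for which $E$ occurs under $h_{\mathbf w}$. If $Y$ has density at most $N^{-4}$, then $E$ has conditional probability at most $N^{-4}$. Assume that $Y$ has larger density. We show that the conclusion then holds for every $\mathbf w^*\in Y$.

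First we find a few sequences in $Y$ whose indices cover most of $[m]$. Let $U\subseteq[m]$ have size less than $(1-\delta)m$, and add to it the indices of a uniform sequence, one at a time. Until its size reaches $(1-\delta)m$, each index enlarges it with probability at least $\delta$. By a Chernoff bound, the probability that the sequence neither reaches this size nor adds $\delta J/2$ indices is at most

$$e^{-\delta J/8}\le N^{-4}.$$

So some member of $Y$ does one or the other. Starting from $U=\emptyset$ and repeating, we obtain at most $1+2m/(\delta J)$ members of $Y$ that together contain at least $(1-\delta)m$ distinct indices.

For $\mathbf w\in Y$, the run under $h_{\mathbf w}$ calls no changed argument before step $s$. It therefore agrees with the run under $h_0$ until that step. In particular, $j$ starts step $s$ with the same memory for all $\mathbf w\in Y$.

Each $h_{\mathbf w}$ differs from the true oracle $h_{\mathbf w^*}$ on at most $2J$ arguments. Since calls are not repeated, one patch reproduces the local phase of $j$ in step $s$ under $h_{\mathbf w}$. For $\mathbf w\in Y$, the calls of that phase contain

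$$X_v[\operatorname{idx}(w_1)],\ \ldots,\ X_v[\operatorname{idx}(w_J)].$$

Now let $s_0$ be as in the lemma. Form a hint from the replies that $j$ actually receives in steps $s_0,\ldots,s-1$, together with one patch for each selected member of $Y$. Its yield contains at least $(1-\delta)m$ entries of $X_v$. Thus $j$ holds $v$ at the start of step $s_0$. ∎
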